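# Class-Averaged Prototypes: Two Suffice for Two Separable Classes, Exponentially Many Can Be Needed for Three

Claude

*Autonomous unpublished manuscript*

**Two linearly separable classes can be classified without error by the nearest of two prototypes, each a weighted average of its own class. We show that this property is lost with a third class. We consider data in the unit ball where every class is linearly separable from the rest with margin $\gamma$. The classifier may use any number of prototypes, each in the convex hull of its own class and each with its own shift, and must label all training examples correctly. For three classes, the worst-case number of prototypes is $\exp(\gamma^{-2+o(1)})$ as $\gamma\to0$. In the examples giving the lower bound, $n$ patterns require $n/(\log n)^{1+o(1)}$ prototypes, so that averaging saves almost nothing over storing the data. The upper bound comes from a construction that uses at most $k(k-1)^{16/\gamma^2}$ prototypes for $k$ classes, in any dimension and without shifts. For small $\gamma$ and $k\ge\gamma^{-3}$, this is optimal up to a constant factor in the exponent.**

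## 1 Introduction

Representing a category by an average of its members is an old idea in psychology (Reed, 1972) and in pattern recognition. When one average per class is too coarse, several can be used. This is done when examples are merged into prototypes (Chang, 1974) and in models of categorization that interpolate between prototypes and exemplars (Vanpaemel & Storms, 2008). The appeal of such representations rests on the expectation that simple categories need few averages.

For two classes, this expectation is justified. Graf, Bousquet, Rätsch, and Schölkopf (2009) expressed invariant linear classifiers as nearest-prototype rules with a shift. The hard margin support vector machine (SVM) takes a particularly simple form in their framework: each prototype is a weighted average of its own class, and the shift vanishes. Geometrically, these prototypes are closest points of the two convex hulls (Bennett & Bredensteiner, 2000). For more classes, Graf et al. suggested computing one prototype per class by one-versus-the-rest discrimination and then choosing the nearest.

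We ask how far the two-class result can be extended. We keep the assumption most favorable to this suggestion, namely that every one-versus-the-rest problem is linearly separable with margin $\gamma$. We also allow arbitrary averaging weights, arbitrary shifts, and any number of prototypes. For data in the unit ball, the number of class averages needed for zero training error is, in the worst case, as follows.

| Classes | Prototypes |
|---|---|
| $k=2$ | $2$ (known) |
| fixed $k\ge3$, $\gamma\to0$ | $\exp(\gamma^{-2+o(1)})$ |
| $k\ge\gamma^{-3}$, $\gamma$ small | $k^{\Theta(1/\gamma^2)}$ |

The size of nearest-neighbor representations has been studied mainly in two other settings. In the first, prototypes must be training examples (Hart, 1968). Gottlieb, Kontorovich, and Nisnevitch (2018) gave a margin-based upper bound that is exponential in the doubling dimension. Hajnal, Liu, and Turán (2020) showed that a threshold function on the Boolean cube can require exponentially many Boolean prototypes, and Anthony (2026) determined the number for all symmetric thresholds in terms of covering designs. These threshold examples need only two prototypes once averaging is allowed. In the second setting, prototypes are unrestricted (Salzberg, Delcher, Heath, & Kasif, 1995; Hajnal et al., 2020; Sucholutsky & Schonlau, 2021), and the hard examples are classes that are not linearly separable. To our knowledge, neither a superpolynomial lower bound nor a dimension-free upper bound was known for class averages on three separable classes.

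We first define the classifiers and derive an inequality that links them to orthogonal projections. We then give the general upper bound. Next we construct the three-class example, which is our main result. Finally, a simpler example settles the case of many classes.

## 2 Class Prototype Classifiers

A data set $\mathcal D$ consists of $n$ distinct patterns in a finite-dimensional inner product space, divided into $k\ge2$ nonempty classes. We denote by $K_i$ the convex hull of class $i$. We say that $\mathcal D$ has *margin* $\gamma$ if each $K_i$ is at distance at least $\gamma$ from the convex hull of the remaining classes. Logarithms are natural.

**Definition 1 (class prototype classifier).** *A class prototype classifier is a finite list of prototypes $p$, each with a label $i$ such that $p\in K_i$ and a shift $S_p\in\mathbb R$. A pattern $x$ receives the label of a prototype minimizing*
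$$\|x-p\|^2+S_p. \tag{2.1}$$
*The classifier is consistent if, at every example of $\mathcal D$, all minimizers have the correct label.*

The decision regions are unions of cells of a power diagram (Aurenhammer, 1987). In the framework of Graf et al. (2009), the condition $p\in K_i$ holds whenever the dual coefficients are nonnegative, as for the mean-of-class classifier and the hard and soft margin SVMs. It also holds for per-class clustering and for the selection of examples. It need not hold for the Fisher discriminant or the relevance vector machine, whose prototypes may mix the classes.

**Definition 2 (prototype number).** *$N(\mathcal D)$ is the smallest size of a consistent class prototype classifier. $N(k,\gamma)$ is the supremum of $N(\mathcal D)$ over all $k$-class data sets with margin $\gamma$ in the unit ball, in all dimensions.*

Storing all examples shows that $N(\mathcal D)\le n$, and the SVM shows that $N(2,\gamma)=2$. Minimizing expression 2.1 is the same as finding the maximizer in the convex function
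$$F(x)=\max_p\Big[\langle p,x\rangle-\tfrac12\big(\|p\|^2+S_p\big)\Big].$$
If $p$ is a maximizer at $y$, then
$$F(x)\ge F(y)+\langle p,x-y\rangle\quad\text{for all }x. \tag{2.2}$$
Both of our lower bounds come from the following consequence.

**Proposition 1.** *Suppose that class $i$ lies in an affine subspace $E_i$. Let $\Pi_i$ be the orthogonal projection onto $E_i$, and let $a_i=\Pi_i0$. If the classifier is consistent and $\Pi_ix$ is an example of class $i$, then*
$$F(x)\ge F(\Pi_ix)+\langle a_i,x\rangle-\|a_i\|^2. \tag{2.3}$$

**Proof.** A maximizer $p$ at $\Pi_ix$ lies in $K_i\subseteq E_i$, so $p-a_i$ is orthogonal to $x-\Pi_ix$. Also, $\Pi_ix-a_i$ is orthogonal to $a_i$. Hence
$$\langle p,x-\Pi_ix\rangle=\langle a_i,x-\Pi_ix\rangle=\langle a_i,x\rangle-\|a_i\|^2,$$
and equation 2.2 gives the result. $\square$

The proof uses only one correctly labeled maximizer. Our lower bounds therefore hold for any way of breaking ties.

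## 3 A Dimension-Free Construction

Let $P_i$ be the nearest-point projection onto $K_i$. If $q$ is a prototype of another class, then $P_iq$ is closer than $q$ to every point of $K_i$. It is thus enough to find a small set that is approximately closed under all the $P_i$. We obtain one by shrinking toward the origin between projections, as in the iteration of Halpern (1967). The weights and the induction below follow the analysis of such iterations by Sabach and Shtern (2017).

**Proposition 2.** *Let $K_1,\dots,K_k$ be nonempty compact convex subsets of the unit ball at pairwise distance at least $\gamma>0$. There is a nearest-prototype rule without shifts, with at most $k(k-1)^{16/\gamma^2}$ prototypes, each in the set whose label it carries, that classifies every point of every $K_i$ correctly. In particular,*
$$N(k,\gamma)\le k(k-1)^{16/\gamma^2}.$$

**Proof.** Set $\beta_s=(s-1)/(s+1)$. For words of labels in which consecutive letters differ, define
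$$p(i_1)=P_{i_1}0,\qquad p(i_1\dots i_s)=P_{i_s}\big(\beta_s\,p(i_1\dots i_{s-1})\big).$$
We first show that the oldest letter has little influence:
$$d_s:=\|p(i_1\dots i_s)-p(i_2\dots i_s)\|\le 2/s\qquad(s\ge2). \tag{3.1}$$
Projections are nonexpansive and all these points lie in the unit ball, so $d_2\le1/3$. For $s\ge3$, induction gives
$$d_s\le\beta_sd_{s-1}+(\beta_s-\beta_{s-1})\le\frac2{s+1}+\frac2{s(s+1)}=\frac2s.$$

Take as prototypes the points associated with words of length $t=\lfloor16/\gamma^2\rfloor$, labeled by their last letter. Since $\gamma\le2$, we have $t\ge4$. There are $k(k-1)^{t-1}$ such words.

Let $x\in K_i$, and let $q=p(i_1\dots i_t)$ with $i_t\ne i$. The prototype $p=p(i_2\dots i_t\,i)$ has label $i$. Comparing both $p$ and $P_iq$ with $p(i_1\dots i_t\,i)$, we obtain
$$\|p-P_iq\|\le\frac2{t+1}+(1-\beta_{t+1})<\frac4{t+1}<\frac{\gamma^2}4.$$
Distances in the unit ball are at most 2, and $\|x-q\|^2\ge\|x-P_iq\|^2+\|q-P_iq\|^2$ by convexity of $K_i$. Therefore
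$$\|x-p\|^2<\|x-P_iq\|^2+\gamma^2\le\|x-q\|^2.$$
No prototype with a wrong label is nearest to $x$. $\square$

For $k=2$, the construction returns two prototypes. It has the invariances considered by Graf et al. (2009) if the data are first centered and scaled using their smallest enclosing ball.

## 4 Three Classes

For three classes, proposition 2 gives $3\cdot2^{16/\gamma^2}$ prototypes. We now show that the power of $\gamma$ in this exponent cannot be improved.

**Proposition 3.** *There is an absolute constant $C$ such that, for all sufficiently small $\gamma$ and all $k\ge3$,*
$$\log N(k,\gamma)\ge\gamma^{-2+C/\log\log(1/\gamma)}. \tag{4.1}$$
*Moreover, there is a sequence of three-class data sets $\mathcal D$ in the unit ball, with $n\to\infty$ examples, dimension $(\log n)^{1+o(1)}$, and margin $(\log n)^{-1/2-o(1)}$, such that*
$$N(\mathcal D)\ge\frac{n}{(\log n)^{1+o(1)}}. \tag{4.2}$$

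The examples will be the points visited by sequences of projections onto three affine subspaces. Such a sequence reads $m$ signs stored in its starting point, one after another, and equation 2.3 records a small gain for each favorable sign. The total gain forces some prototype to correlate with the starting point. A single prototype can do this for only a few nearly orthogonal starting points.

**4.1 Reading a Memory with Two Matrices.** For a finite set $\Omega$ with positive masses $\mu$, let $H$ be the space of real functions on $\Omega$ with
$$\langle f,g\rangle=\sum_z\mu(z)f(z)g(z).$$
We write $\mathbf 1_z$ for the indicator of $z$. The next proposition, proved in the appendix, says that two matrices can bring $m$ stored values to one site in time $m^{1+o(1)}$, with attenuation only $m^{-o(1)}$.

**Proposition 4.** *Let $r\ge8$ be an integer, and set*
$$m=r^r,\qquad\delta=2^{-5r},\qquad\kappa=2^{-45r}.$$
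*There is a set $\Omega$ of at most $4m$ sites, including distinct sites $o,w_1,\dots,w_m$ of mass 1, and there are nonnegative matrices $A,B$ with row sums at most 1 that are self-adjoint on $H$ with spectrum in $[0,1]$. There are also a sequence $M_1,\dots,M_T\in\{A,B\}$ with $T\le2^{9r}m$ and distinct times $t_1,\dots,t_m\le T-2$ such that:*

1. *$A\mathbf 1_o=(1-\delta)\mathbf 1_o$.*
2. *$M_{t_i+1}=A$ and $M_{t_i+2}=B$ for every $i$.*
3. *$(M_{t_i}\cdots M_1\mathbf 1_{w_i})(o)\ge\kappa$ for every $i$.*

For $u\in H$, write $u_0=u$ and $u_t=M_tu_{t-1}$. A *sign vector* is a unit vector
$$u=m^{-1/2}\sum_i\sigma_i\mathbf 1_{w_i},\qquad\sigma_i=\pm1.$$
Define
$$Y(u)=\sum_{i=1}^m|u_{t_i}(o)|.$$
For uniformly random signs, property 3 gives
$$\mathbb E\,Y(u)\ge\sum_i\mathbb E\big[\sigma_iu_{t_i}(o)\big]\ge\kappa\sqrt m.$$
Neither matrix increases the maximum norm, so $Y(u)\le\sqrt m$. Consequently a fraction at least $\kappa/2$ of the sign vectors satisfy $Y(u)\ge\kappa\sqrt m/2$. We call these vectors *good*.

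Set $\eta=2^{-107r}$. Let $U$ be a maximal set of good vectors such that $|\langle u,u'\rangle|\le\eta^2/2$ for distinct $u,u'\in U$. By Hoeffding's (1963) inequality, a fixed sign vector has inner product exceeding $\eta^2/2$ in absolute value with a fraction at most $2e^{-m\eta^4/8}$ of all sign vectors. Maximality therefore implies
$$|U|\ge\frac\kappa4\,e^{m\eta^4/8}. \tag{4.3}$$

**4.2 The Data Set.** We name the classes $0$, $A$, and $B$. The pattern space is $H\oplus H\oplus H\oplus\mathbb R^3$, where $\mathbb R^3$ has orthonormal basis $e_0,e_A,e_B$. With $h=2^{-58r}m^{-1/2}$, define
$$\begin{aligned}
E_0&=\{(f,\ 0,\ 0,\ he_0):f\in H\},\\
E_A&=\{(A^{1/2}f,\ (I-A)^{1/2}f,\ 0,\ he_A):f\in H\},\\
E_B&=\{(B^{1/2}f,\ h\mathbf 1_o,\ (I-B)^{1/2}f,\ he_B):f\in H\}.
\end{aligned}$$
Apart from the offsets, this is the standard representation of a positive contraction by two subspaces (Halmos, 1969). The points nearest to the origin are
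$$a_0=(0,0,0,he_0),\qquad a_A=(0,0,0,he_A),\qquad a_B=(0,h\mathbf 1_o,0,he_B).$$
For $f\in H$, set
$$\begin{aligned}
\xi_0(f)&=(f,\ 0,\ 0,\ he_0),\\
\xi_A(f)&=(Af,\ (A-A^2)^{1/2}f,\ 0,\ he_A),\\
\xi_B(f)&=(Bf,\ h\mathbf 1_o,\ (B-B^2)^{1/2}f,\ he_B).
\end{aligned}$$
The parameterization of each subspace is an isometry. Computing the projections, we find for $M\in\{A,B\}$
$$\Pi_M\xi_0(f)=\xi_M(f),\qquad\Pi_0\xi_M(f)=\xi_0(Mf),\qquad\Pi_B\xi_A(f)=\xi_B(Af). \tag{4.4}$$
The last identity holds because $\Pi_B$ depends only on the first and third components.

For every $u\in U\cup(-U)$, we include the following examples in $\mathcal D$:

- $\xi_0(u_t)$ in class $0$, for $0\le t\le T$;
- $\xi_{M_t}(u_{t-1})$ in class $M_t$, for $1\le t\le T$.

Hence
$$n\le6T|U|. \tag{4.5}$$
The last component separates each class from the rest with margin $h$. Every example has squared norm at most $1+2h^2\le4$, and its first component has norm at most 1. Halving all patterns leaves $N(\mathcal D)$ unchanged and gives a data set in the unit ball with margin $\gamma_r=h/2$. We carry out the argument before halving.

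**4.3 Two Routes with the Same Endpoint.** Fix a consistent classifier and a vector $u\in U\cup(-U)$, and write $\Phi_t=F(\xi_0(u_t))$. We apply proposition 1 to the projection onto $E_{M_t}$ and then to the projection back onto $E_0$. Both inner product terms in equation 2.3 vanish, so
$$\Phi_{t-1}\ge\Phi_t-3h^2. \tag{4.6}$$

At a time $t=t_i$, the next two matrices are $A$ and $B$. By equation 4.4, the routes
$$E_0\to E_A\to E_0\to E_B\to E_0\qquad\text{and}\qquad E_0\to E_A\to E_B\to E_0$$
both lead from $\xi_0(u_t)$ to $\xi_0(u_{t+2})$, and both visit only examples. On the second route, equation 2.3 contributes the additional term
$$\langle a_B,\xi_A(u_t)\rangle=h\,\big\langle\mathbf 1_o,(A-A^2)^{1/2}u_t\big\rangle=\theta h\,u_t(o),$$
where $\theta=\sqrt{\delta(1-\delta)}\ge2^{-3r}$ by property 1. The terms $\|a_i\|^2$ on this route sum to $4h^2$. Taking the better of the two routes gives
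$$\Phi_{t_i}\ge\Phi_{t_i+2}+\theta h\max\{u_{t_i}(o),0\}-6h^2. \tag{4.7}$$
This choice of route is where the third class is used.

The pairs of steps $\{t_i+1,t_i+2\}$ are disjoint by property 2. We use equation 4.7 on these pairs and equation 4.6 on all other steps, and we add the resulting inequalities for $u$ and $-u$. Convexity gives $F(\xi_0(u_T))+F(\xi_0(-u_T))\ge2F(a_0)$. Thus, for every $u\in U$,
$$\begin{aligned}
F(\xi_0(u))+F(\xi_0(-u))-2F(a_0)&\ge\theta hY(u)-6Th^2\\
&\ge2^{-106r-1}-6\cdot2^{-107r}\ \ge\ 2\eta.
\end{aligned}\tag{4.8}$$

**4.4 Counting the Prototypes.** We can now complete the proof.

**Proof of Proposition 3.** Let $u\in U$. By equation 4.8, $F(\xi_0(\pm u))-F(a_0)\ge\eta$ for one choice of sign. Let $p$ be a maximizer at that point, and let $\bar p\in H$ be its first component. Equation 2.2 gives
$$|\langle\bar p,u\rangle|\ge\eta.$$
Since $p$ is a convex combination of examples, $\|\bar p\|\le1$.

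Suppose that the same prototype satisfies this inequality for $s$ elements of $U$. Summing these elements with the appropriate signs, we obtain
$$s^2\eta^2\le\Big\|\sum\pm u\Big\|^2\le s+s^2\eta^2/2,$$
so $s\le2/\eta^2$. It follows that
$$N(\mathcal D)\ge\eta^2|U|/2. \tag{4.9}$$
For large $r$, equations 4.3, 4.5, and 4.9 yield
$$\log N(\mathcal D)\ge2^{-429r}m,\qquad N(\mathcal D)\ge\frac{n}{2^{224r}m}. \tag{4.10}$$

Because $m=r^r$, every factor $2^{O(r)}$ is $m^{o(1)}$. Moreover, $N(\mathcal D)\le n\le6T2^m$, so $\log n=m^{1-o(1)}$. The dimension is of order $m$, and $\gamma_r=m^{-1/2-o(1)}$. This proves the second assertion.

For the first assertion, choose the largest $r$ with $\gamma_r\ge\gamma$. Since $\gamma_r/\gamma_{r+1}=O(\sqrt r)$, we have
$$m\ge2^{-O(r)}\gamma^{-2},\qquad r=O\!\left(\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\right).$$
Equation 4.10 now gives equation 4.1 for $k=3$. For $k>3$, enlarge the last component to $\mathbb R^k$ and add a single example $(0,0,0,he_i)$ for each new class. The margin and the derivation of equation 4.9 are unaffected. $\square$

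Propositions 2 and 3 also locate the margin at which compression breaks down for three classes. If $\gamma\sqrt{\log n}\to\infty$, then $n^{o(1)}$ prototypes always suffice. At margin $(\log n)^{-1/2-o(1)}$, as many as $n^{1-o(1)}$ may be necessary.

## 5 Many Classes

When many classes are available, each stored coordinate can be given its own class. The argument becomes shorter, and the loss in the exponent disappears.

**Proposition 5.** *If $0<\gamma\le1/4$ and $k\ge64/\gamma^2$, then*
$$N(k,\gamma)\ge\big(k\gamma^2/64\big)^{1/(256\gamma^2)}.$$
*Consequently, $\log N(k,\gamma)=\Theta(\gamma^{-2}\log k)$ uniformly for sufficiently small $\gamma$ and $k\ge\gamma^{-3}$.*

**Proof.** In this proof, set
$$m=\Big\lfloor\frac1{16\gamma^2}\Big\rfloor,\qquad s=\Big\lfloor\frac{k-1}m\Big\rfloor,\qquad h=\frac1{4\sqrt m}.$$
Then $m\ge1/(32\gamma^2)$, $s\ge4k\gamma^2$, and $h\ge\gamma$. We work in $\mathbb R^{m\times s}\oplus\mathbb R^k$. We name $ms$ of the classes by pairs $(j,l)$ with $1\le j\le m$ and $1\le l\le s$. Each remaining class $i$ consists of the single point $(0,he_i)$, and one of these classes is named $0$.

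For $\omega\in\{1,\dots,s\}^m$, let $u^\omega$ have entries $m^{-1/2}$ at the positions $(j,\omega_j)$ and zeros elsewhere. Let $u^{\omega,j}$ be obtained by halving its first $j$ rows. For $1\le j\le m$, we put
$$x_j=(u^{\omega,j},\,he_{(j,\omega_j)})$$
in class $(j,\omega_j)$. The data have margin $h$, and $\|x_j\|^2\le1-3/(4m)+h^2\le1$.

Class $(j,l)$ lies in the affine subspace
$$E_{(j,l)}=\big\{(u,he_{(j,l)}):u_{jl}=1/(2\sqrt m)\big\}.$$
Starting from $x_0=(u^\omega,he_0)$, the successive projections onto $E_{(j,\omega_j)}$ visit $x_1,\dots,x_m$. For a consistent classifier, proposition 1 gives
$$F(x_{j-1})\ge F(x_j)+\frac1{4m}-h^2.$$
A final projection onto the point $a_0=(0,he_0)$ gives $F(x_m)\ge F(a_0)-h^2$. Hence
$$F(x_0)-F(a_0)\ge\tfrac14-(m+1)h^2\ge\tfrac18.$$

For a prototype $p$, let $\pi$ be $\sqrt m$ times its first component. Since $p$ is a convex combination of examples, $\pi$ is nonnegative with row sums at most 1. By equation 2.2, for every $\omega$ some prototype satisfies
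$$\sum_j\pi_{j\omega_j}\ge m/8. \tag{5.1}$$
Now fix $p$ and draw $\omega$ uniformly. The inequality $s^z\le1+(s-1)z$ on $[0,1]$ gives $\mathbb E\,s^{\pi_{j\omega_j}}\le2$. By independence and Markov's inequality, equation 5.1 holds with probability at most $2^ms^{-m/8}$. At least $(s/256)^{m/8}$ prototypes are therefore needed, which proves the bound.

If $k\ge\gamma^{-3}$, then $k\gamma^2\ge k^{1/3}$, and the last assertion follows together with proposition 2. $\square$

## 6 Discussion

We determined the worst-case number of class averages needed to represent separable classes, up to $o(1)$ in the power of the margin. The representation of the SVM by two class averages has no small multiclass analog. Changing the training algorithm, adding shifts, or allowing polynomially many averages in $1/\gamma$ does not restore consistency. In particular, one-versus-the-rest SVM prototypes can fail on the training set even though every underlying SVM is correct.

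The requirement that prototypes lie in the hull of their own class is essential. In the data set of section 4, the three points $(0,0,0,e_i)$ classify every example correctly, but they are not averages of examples. What we have measured is the cost of insisting that a prototype be a blend of members of its category.

The three-class result is asymptotic, its constants are very large, and it concerns zero training error. We do not know whether a fixed positive error rate permits polynomially many prototypes. We also leave open whether $\log N(3,\gamma)$ is exactly of order $\gamma^{-2}$.

## Appendix: Proof of Proposition 4

We construct two random walks on a tree. The ratio in which they are alternated determines which edges conduct best. A recursive schedule then moves the contents of the leaves to the root, one leaf at a time.

The use of several scales to make three subspaces imitate many projections goes back to Paszkiewicz (2012; see also Kopecká & Paszkiewicz, 2017), where it produces divergent products. Here we need a nearly linear bound on the length of the product, and we use none of their results.

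**A.1 The Matrices.** Take the complete $r$-ary tree of depth $r$, with root $o$ and leaves $w_1,\dots,w_m$. Define the color sets
$$\mathcal C_j=\{1,\dots,r\}\quad(j\text{ odd}),\qquad\mathcal C_j=\{2r+1,\dots,3r\}\quad(j\text{ even}).$$
The children of each vertex of depth $j-1$ receive the colors of $\mathcal C_j$, one each. We write $c(v)$ for the color of $v$ and $v^\uparrow$ for its parent. Colors at consecutive depths differ by more than $r$.

On the edge from $v$ to $v^\uparrow$, we insert a *relay* $v^*$. The set $\Omega$ consists of the vertices and the relays, so $|\Omega|\le4m$. Let $\rho_j=(2r)^{-j}$. Vertices have mass 1, and for $v$ of depth $j\ge1$,
$$\mu(v^*)=2^{c(v)-4r}\rho_j\le2^{-r}\rho_j.$$
The nonzero off-diagonal entries of the matrices are
$$\begin{aligned}
A(v,v^*)&=\tfrac12\mu(v^*),&A(v^*,v)&=\tfrac12,\\
B(v^\uparrow,v^*)&=\tfrac12\,4^{-c(v)}\mu(v^*),&B(v^*,v^\uparrow)&=\tfrac12\,4^{-c(v)}.
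\end{aligned}$$
The diagonal entries make all rows sum to 1, except that $A(o,o)=1-\delta$.

For both matrices, $\mu(z)M(z,z')$ is symmetric and the diagonal entries are at least $1/2$. They are therefore self-adjoint on $H$, with spectrum in $[0,1]$ by Gershgorin's theorem. Property 1 holds because $A$ does not connect $o$ to any other site.

We view $A$ and $B$ as transition matrices. The missing mass $\delta$ is the probability of being killed at the root. By symmetry, $\mu M\le\mu$. A walk $Z$ started at a vertex, at any time and under any sequence of these matrices, thus satisfies
$$\Pr(Z_t=z)\le\mu(z),\qquad\Pr(Z_{t-1}=z,\ Z_t=z')\le\mu(z)M_t(z,z'). \tag{A.1}$$

**A.2 Blocks.** A *cycle* of color $c$ is one step of $A$ followed by $4^c$ steps of $B$. A *block* of color $c$ consists of $2^{4r-c}$ such cycles. It has $2^{4r-c}$ steps of $A$ and $2^{4r+c}$ steps of $B$, so its length is at most $2^{7r+1}$.

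A walk started at a vertex $v$ *holds* during a time interval if it is not killed, visits no other vertex, and ends at $v$. Visits to relays are allowed.

**Lemma 1 (holding).** *Let $v$ have depth $j$. During any subinterval of a block of color $c$, a walk started at $v$ fails to hold with probability at most*
$$\lambda_c(v)=\rho_j\big(2^{-|c-c(v)|}+3/r\big),$$
*where the first term is omitted for the root. In all cases, $\lambda_c(v)\le1/2$.*

**Proof.** Consider the edge from a vertex $w$ of depth $i$ to its parent. Crossing it in a given direction requires both an $A$ transition and a $B$ transition along it in that direction. We apply equation A.1 and a union bound to each type of step separately. The probability of crossing is at most
$$\min\Big\{2^{4r-c}\mu(w^*),\ 2^{4r+c}4^{-c(w)}\mu(w^*)\Big\}=\rho_i\,2^{-|c-c(w)|}.$$
The probability of ending at $w^*$ is at most $2^{-r}\rho_i$. The probability of being killed is at most $2^{4r}\delta=2^{-r}\rho_0$.

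To fail to hold, the walk must cross an edge incident to $v$, end at an adjacent relay, or, if $v=o$, be killed. The children of $v$ have distinct colors, so their edges and relays contribute at most
$$\rho_{j+1}(3+r2^{-r})\le4\rho_{j+1}=2\rho_j/r.$$
Adding the contribution of the parent edge and its relay, or that of killing, and using $2^{-r}\le1/r$ gives $\lambda_c(v)$. The last assertion follows from $r\ge8$. $\square$

**Lemma 2 (moving).** *Let $v$ have depth $j\ge1$. A walk started at $v$ at the beginning of a block of color $c=c(v)$ ends the block at $v^\uparrow$ with probability at least $\rho_j/24$.*

**Proof.** Choose a cycle of the block and one of its $B$ steps. Consider the event that the walk does the following:

1. It holds at $v$ until the chosen cycle.
2. It moves to $v^*$ on the $A$ step.
3. It waits there until the chosen $B$ step and then moves to $v^\uparrow$.
4. It holds at $v^\uparrow$ for the rest of the block.

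These events are disjoint, since they prescribe different first visits to $v^\uparrow$. By lemma 1 and the Markov property, their total probability is at least
$$2^{4r-c}\cdot\frac12\cdot\frac{\mu(v^*)}2\cdot\Big[1-\big(1-\tfrac124^{-c}\big)^{4^c}\Big]\cdot\frac12\ \ge\ \frac{1-e^{-1/2}}8\,\rho_j\ \ge\ \frac{\rho_j}{24}.\qquad\square$$

**A.3 The Schedule.** We define sequences of blocks $W_0,\dots,W_r$ recursively. The sequence $W_0$ is empty. To form $W_j$, go through the colors $c\in\mathcal C_j$ in increasing order. For each, append a *run* of $(2r)^j$ blocks of color $c$, followed by a copy of $W_{j-1}$. By induction on $j$,
$$W_j\text{ has at most }2r(2r)^j\text{ blocks, and at most }2(2r)^j\text{ of any one color.} \tag{A.2}$$
The sequence $M_1,\dots,M_T$ is $W_r$ followed by one more block of color 1. Hence
$$T\le\big(2r(2r)^r+1\big)2^{7r+1}\le2^{9r}m.$$

**Lemma 3 (climbing one level).** *Let $v$ have depth $j\ge1$, and start a walk at $v$ at the beginning of $W_j$. Let $R$ be the run of color $c(v)$ appended in the definition of $W_j$. With probability at least $2^{-45}$, the walk is at $v^\uparrow$ at the end of $R$.*

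**Proof.** By equation A.2 and $\sum_c2^{-|c-c(v)|}\le3$, the sum of $\lambda_c(v)$ over all blocks of $W_j$ is at most
$$\rho_j\Big[3\cdot2(2r)^j+\frac3r\cdot2r(2r)^j\Big]=12.$$
Either $v^\uparrow$ is the root or its color differs from $c(v)$ by more than $r$. In both cases,
$$\lambda_{c(v)}(v^\uparrow)\le4\rho_{j-1}/r=8\rho_j,$$
so these quantities sum to at most 8 over $R$.

Choose one block of $R$. Consider the event that the walk holds at $v$ during every earlier block of $W_j$, ends the chosen block at $v^\uparrow$, and holds at $v^\uparrow$ during every later block of $R$. Since $1-\lambda\ge4^{-\lambda}$ on $[0,1/2]$, lemmas 1 and 2 bound its probability from below by
$$4^{-12}\cdot\frac{\rho_j}{24}\cdot4^{-8}.$$
The first visit to $v^\uparrow$ occurs in the chosen block, so the events for different choices are disjoint. There are $1/\rho_j$ choices, and $2^{-40}/24\ge2^{-45}$. $\square$

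The run $R$ is followed immediately by a copy of $W_{j-1}$, so lemma 3 can be applied again at $v^\uparrow$. In this way, the colors on the path from a leaf $w_i$ to the root select nested copies of $W_{r-1},\dots,W_0$. Let $t_i$ be the time at which the selected copy of $W_0$ occurs.

Different leaves select different copies of $W_0$. Each copy is immediately preceded by its own nonempty run, so the times $t_i$ are distinct. A new block begins after each of them, which gives property 2. Finally, applying lemma 3 at each of the $r$ levels gives
$$(M_1\cdots M_{t_i})(w_i,o)=\Pr(Z_{t_i}=o\mid Z_0=w_i)\ge2^{-45r}.$$
The matrices are self-adjoint and $\mu(w_i)=\mu(o)=1$, so the left side equals $(M_{t_i}\cdots M_1\mathbf 1_{w_i})(o)$. This is property 3, and the proof of proposition 4 is complete. $\square$
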